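\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\bt}{\mathbf{t}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Lipschitz Stability of the Stretched Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

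\begin{document}
\maketitle

\begin{abstract}
The stretched Brownian motion solves a weak martingale optimal transport problem and is the building block of the Bass local volatility model. It is known to depend continuously on its marginals on the real line, and to be discontinuous in higher dimension.

We prove that on the line the conditional prices of convex claims are \emph{Lipschitz} functions of the marginals for the distance $\W_1$. The constant is absolute, and no irreducibility, regularity or boundedness of the supports is assumed. As applications, we find the optimal H\"older exponents in adapted Wasserstein distance, and we show that Asian options and smooth claims have Lipschitz prices in the Bass model with any number of maturities. The proof rests on a bound for electrical currents in totally positive networks.
\end{abstract}

\section{Introduction}

\subsection{Overview}

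Backhoff-Veraguas, Beiglb\"ock, Huesmann and K\"allblad \cite{BBHK} attached to two laws in the convex order a distinguished continuous martingale, the \emph{stretched Brownian motion}. It extends a construction of Bass \cite{Ba} and plays in martingale transport the role that Brenier's map plays in classical transport, see also \cite{BBST}. It is obtained from a weak transport problem in the sense of \cite{GRST} with a martingale constraint. Conze and Henry-Labord\`ere \cite{CHL} turned it into a pricing model, the Bass local volatility model, whose inputs are the marginals implied by option quotes.

Such a model is useful only if it does not amplify the errors in its inputs too much. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP} proved that weak martingale optimal transport (WMOT) is stable on the line, following \cite{BP,Wi,BJMPa}. They deduced that the stretched Brownian motion is continuous in its marginals. Their argument uses compactness and gives no modulus. In dimension two and higher continuity fails, both for martingale transport \cite{BJ} and for the stretched Brownian motion \cite{BHP}.

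Even on the line one might fear a poor modulus. An arbitrarily small perturbation of the marginals can merge or split irreducible components, and Bass' representation breaks down at reducible pairs. The quantitative results closest to our question concern other objects. Juillet \cite{Ju} proved that the left-curtain coupling is Lipschitz for a semimetric which compares the kernels after integration over quantile intervals. Mattesini and Wiesel \cite{MW} obtained H\"older estimates, with exponent up to $1/2$, for martingale transport with Lipschitz costs in higher dimension, assuming that there are martingale couplings with densities bounded above and below. Acciaio, Marini and Pammer \cite{AMP} proved linear convergence of the calibration scheme for fixed, non-degenerate marginals. We are not aware of an earlier rate for the stretched Brownian motion as a function of its marginals.

We show that, for a large class of prices, errors are amplified at most by an absolute constant, whatever the marginals are. From this we derive sharp rates for the process and its volatility, and Lipschitz bounds for the model with several maturities.

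\subsection{Framework and main result}

Let $\mathcal P^r(\R)$ be the set of probability measures on $\R$ with finite $r$-th moment, with the Wasserstein distance $\W_r$. We write $F_\eta$ and $F_\eta^{-1}$ for the distribution and quantile functions of a law $\eta$, $\le_c$ for the convex order, and $\Pi_M(\mu,\nu)$ for the set of martingale couplings $\pi(dx,dy)=\mu(dx)\,\pi_x(dy)$ of $\mu$ and $\nu$. Let $\gamma$ be the standard normal law. For $\mu\le_c\nu$ in $\mathcal P^2(\R)$, the problem
\begin{equation}\label{WMOT}\tag{WMOT}
\inf_{\pi\in\Pi_M(\mu,\nu)}\int_\R\W_2^2(\pi_x,\gamma)\,\mu(dx)
\end{equation}
has a unique minimiser $\pi$. Let $U$ be uniform on $(0,1)$ and $B$ be an independent standard Brownian motion. By \cite[Theorem 2.2 and Remark 2.3]{BBHK}, the stretched Brownian motion from $\mu$ to $\nu$ is
\begin{equation}\label{eq:sbm}
M_0=F_\mu^{-1}(U),\qquad M_1=F^{-1}_{\pi_{M_0}}(F_\gamma(B_1)),\qquad M_t=\E[M_1\,|\,U,(B_s)_{s\le t}].
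\end{equation}
Given a second pair $\mu'\le_c\nu'$, we define $\pi'$ and $M'$ in the same way, \emph{with the same $U$ and $B$}, and we set
\[
\Delta:=\W_1(\mu,\mu')+\W_1(\nu,\nu').
\]

\begin{theorem}[Lipschitz stability]\label{thm:main}
Let $\mu\le_c\nu$ and $\mu'\le_c\nu'$ belong to $\mathcal P^2(\R)$. For every $t\in[0,1]$ and every convex $1$-Lipschitz function $f\colon\R\to\R$,
\[
\E\Big|\,\E[f(M_t)\,|\,M_0]-\E[f(M'_t)\,|\,M'_0]\,\Big|\le 9\Delta .
\]
\end{theorem}

For $t=1$ this controls the transition kernels. For $t<1$ it shows in particular that the interpolated surface of call prices moves by at most $9\Delta$, uniformly in strike and maturity. Translations show that the linear rate is optimal; we make no such claim for the constant.

Section~\ref{sec:results} contains versions for path-dependent claims and for log-concave reference measures $\gamma$. The method uses the form of the cost in \eqref{WMOT} and does not address general weak costs.

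\subsection{Sharp rates for the process and its volatility}

The adapted Wasserstein distance is given by
\[
\AW_r^r(\pi,\pi')=\inf_\chi\int\big(|x-x'|^r+\W_r^r(\pi_x,\pi'_{x'})\big)\,\chi(dx,dx'),
\]
where $\chi$ runs over the couplings of $\mu$ and $\mu'$. As $M-M'$ is a martingale, its terminal value controls the distances used in \cite{BJMP}:
\[
\AW_r^r(\pi,\pi')\le2\,\E|M_1-M_1'|^r,\qquad \Big\|\sup_{t\le1}|M_t-M'_t|\Big\|_{L^r}\le\frac r{r-1}\|M_1-M_1'\|_{L^r}\quad(r>1).
\]
It controls the volatilities as well. If $dM_t=\sigma_t\,dB_t$ and $dM'_t=\sigma'_t\,dB_t$, then
\[
\E|M_0-M_0'|^2+\E\int_0^1|\sigma_t-\sigma'_t|^2\,dt=\E|M_1-M_1'|^2.
\]
The next result is thus a quantitative form of \cite[Corollary 1.4]{BJMP}. It is a martingale counterpart of the H\"older estimates for Brenier maps, for which we refer to \cite{DM}.

\begin{theorem}[Sharp rates]\label{thm:rates}
Consider the setting of Theorem~\ref{thm:main}.
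\begin{enumerate}[(a)]
\item If $\nu$ and $\nu'$ are supported in a common interval of length $L>0$, then
\[
\E|M_1-M_1'|^2\le18L\Delta,\qquad\text{hence}\qquad \|M_1-M_1'\|_{L^r}\le L\,(18\Delta/L)^{1/\max(r,2)}\quad(r\ge1).
\]
For each $r$ the exponent is optimal. This remains so if the left-hand side is replaced by $\AW_r(\pi,\pi')$ and $\Delta$ by $\W_\infty(\mu,\mu')+\W_\infty(\nu,\nu')$.
\item If $2\le r<q$ and the $q$-th absolute moments of $\nu$ and $\nu'$ are at most $m_q$, then
\[
\E|M_1-M_1'|^r\le 8^r\,m_q^{\frac{r-1}{q-1}}\,\Delta^{\frac{q-r}{q-1}},
\]
and this bound is attained up to the factor $8^r$.
\end{enumerate}
\end{theorem}

\begin{remark}
These bounds apply directly in computations. Any trial Bass measure in $\mathcal P^2(\R)$ produces a stretched Brownian motion with terminal law $\nu$ and some initial law $\mu'$, see Lemma~\ref{lem:verif}. The residual $\W_1(\mu,\mu')$ therefore certifies the accuracy of a calibration.

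Likewise, suppose that $\mu$ and $\nu$ live on $[0,L]$ and are observed through $n$ independent samples each. Each empirical measure has mean $\W_1$-error at most $L/(2\sqrt n)$, so a nearest pair in the convex order satisfies $\E\Delta\le2L/\sqrt n$. The prices in Theorem~\ref{thm:main} are then estimated at the parametric rate.
\end{remark}

\subsection{The Bass local volatility model}

Let $\mu_0\le_c\dots\le_c\mu_N$ belong to $\mathcal P^2(\R)$. The \emph{Bass model} with these marginals is the martingale $(M_t)_{t\in[0,N]}$ with $M_0\sim\mu_0$ which, given its past at time $k-1$, evolves on $[k-1,k]$ as the stretched Brownian motion from $\mu_{k-1}$ to $\mu_k$ conditioned to start at $M_{k-1}$.

\begin{definition}
A continuous function $\Phi\colon\R^m\to\R$ is \emph{directionally convex} if $\omega\mapsto\Phi(\omega+v)-\Phi(\omega)$ is nondecreasing in each coordinate for every $v\in\R_+^m$. Equivalently, it is supermodular and convex in each variable. We denote by $\|\Phi\|$ the sum of its Lipschitz constants with respect to the $m$ variables.
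\end{definition}

The main example is the Asian option $\Phi(\omega)=(\frac1m\sum_l\omega_l-K)^+$, for which $\|\Phi\|=1$. For a vector of dates $\bt=(t_1,\dots,t_m)$ we write $M_\bt=(M_{t_1},\dots,M_{t_m})$.

\begin{theorem}[Stability of the Bass model]\label{thm:multi}
Let $M$ and $M'$ be the Bass models with marginals $(\mu_k)_{0\le k\le N}$ and $(\mu'_k)_{0\le k\le N}$. For all $\bt\in[0,N]^m$ and all directionally convex Lipschitz functions $\Phi$,
\[
\big|\E[\Phi(M_\bt)]-\E[\Phi(M'_\bt)]\big|\le18\,\|\Phi\|\sum_{k=0}^N\W_1(\mu_k,\mu'_k).
\]
\end{theorem}

The constant depends neither on $N$ nor on $m$, so continuously monitored Asian options are covered by passing to the limit. The bound has a direct reading in terms of quotes. If the marginals are carried by a common finite grid of strikes, then $\W_1(\mu_k,\mu'_k)$ is the total variation of the difference of two piecewise linear call price functions. An Asian price thus moves by at most $36$ times the sum of the absolute changes in the call prices on the grid, however close the strikes and maturities are.

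\begin{corollary}[Smooth claims]\label{cor:smooth}
If all marginals are supported in $[0,L]$, then Theorem~\ref{thm:multi} holds for every $\Phi\in C^2(\R^m)$ with $\|\Phi\|$ replaced by
$\sum_l\sup|\partial_l\Phi|+L\sum_{l,l'}\sup|\partial_l\partial_{l'}\Phi|$, the suprema being taken over $[0,L]^m$.
\end{corollary}

Some restriction on the claim is necessary. The price of the forward-start straddle $|M_1-M_0|$, a convex Lipschitz claim, can move by an amount of order $\sqrt\Delta$, see Example~\ref{ex:straddle}.

\subsection{Organization of the paper}

Section~\ref{sec:results} states the general stability theorems and the network inequality behind them. The proofs are in Section~\ref{sec:proofs}. Subsection~\ref{sec:pnet} treats the network inequality and Subsection~\ref{sec:pstab} the stability theorems. Subsections~\ref{sec:prates} and~\ref{sec:pmulti} treat the sharp rates and the Bass model. Appendix~\ref{sec:app} contains two auxiliary lemmas.

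\section{Notation and comprehensive stability result}\label{sec:results}

\subsection{Reference measures}

By a \emph{reference measure} we mean a centred law $\gamma$ on $\R$ with a positive log-concave density $\varphi$. The normal, logistic and Laplace laws are examples; non-Gaussian references are studied in \cite{Ts}. The density $\varphi$ is continuous, $\gamma$ has moments of all orders, and log-concavity gives
\begin{equation}\label{eq:mlr}
\varphi(b'-a)\,\varphi(b-a')\le\varphi(b-a)\,\varphi(b'-a')\qquad\text{for }a\le a',\ b\le b'.
\end{equation}
Let $Z\sim\gamma$ be independent of $U$. If $\pi$ minimises \eqref{WMOT}, we call
\[
Y=F^{-1}_{\pi_X}(F_\gamma(Z)),\qquad\text{where }X=F_\mu^{-1}(U),
\]
the \emph{terminal value} of the pair $(\mu,\nu)$. In the Gaussian case we take $Z=B_1$, so that $Y=M_1$.

We use the following qualitative result to pass from finitely supported marginals to general ones.

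\begin{proposition}[{\cite[Theorem 2.3, Lemma 3.2 and its proof]{BJMP}}]\label{prop:qual}
Let $\gamma\in\mathcal P^2(\R)$ be atomless. Then \eqref{WMOT} has a unique minimiser for all $\mu\le_c\nu$ in $\mathcal P^2(\R)$. If $\mu^n\le_c\nu^n$ converge in $\W_2$ to $\mu$ and $\nu$, then the minimisers converge in $\AW_2$.
\end{proposition}

\subsection{Stability}

A function of several variables is called nondecreasing if it is so in each of them.

\begin{definition}
A jointly measurable family $(\Phi_u)_{u\in(0,1)}$ of functions on $\R^m$ is \emph{admissible} if each $\Phi_u$ is directionally convex with $\|\Phi_u\|\le1$, and $\Phi_{u'}-\Phi_u$ is nondecreasing whenever $u\le u'$.
\end{definition}

For instance, calls whose strike is a nonincreasing function of $u$ form an admissible family.

\begin{theorem}[Stability]\label{thm:full}
In the setting of Theorem~\ref{thm:main}, for all $\bt\in[0,1]^m$ and all admissible families,
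\begin{equation}\label{eq:full}
\E\Big|\,\E\big[\Phi_U(M_\bt)-\Phi_U(M'_\bt)\,\big|\,U\big]\Big|\le8\,\W_1(\mu,\mu')+9\,\W_1(\nu,\nu').
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is the case $m=1$, $\Phi_u=f$.

\begin{theorem}[Log-concave references]\label{thm:logc}
Let $\gamma$ be any reference measure, and let $Y,Y'$ be the terminal values of two pairs $\mu\le_c\nu$ and $\mu'\le_c\nu'$ in $\mathcal P^2(\R)$. Then \eqref{eq:full} holds for $m=1$ with $Y,Y'$ in place of $M_\bt,M'_\bt$. The inequalities of Theorem~\ref{thm:rates} hold with $Y,Y'$ in place of $M_1,M_1'$.
\end{theorem}

\subsection{Currents in totally positive networks}

For finitely supported marginals, the linearised optimality conditions of \eqref{WMOT} are Kirchhoff's laws on a bipartite network. Its rows are the atoms of $\mu$ and its columns are the gaps between the atoms of $\nu$. The potentials are the variations of the dual variables, and the currents are the variations of the coupling. The conductances may be arbitrarily small, so there is no uniform bound on the potentials. We bound the currents directly.

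\begin{theorem}[Network inequality]\label{thm:net}
Let $(c_{ij})$ be a finite matrix with positive entries which is totally positive of order two:
\begin{equation}\label{eq:tp}
c_{ij}\,c_{i'k}\le c_{ik}\,c_{i'j}\qquad\text{for }i\le i',\ k\le j.
\end{equation}
Let $\alpha_i,\beta_j\in\R$ and $J_{ij}=c_{ij}(\alpha_i-\beta_j)$. Suppose that $\sum_iJ_{ij}=0$ for all $j$, and set $\rho_i=\sum_jJ_{ij}$. Then, for every matrix $(h_{ij})$ with entries in $[-1,1]$ which is nondecreasing in both indices,
\[
\sum_i\Big|\sum_jh_{ij}J_{ij}\Big|\le8\sum_i|\rho_i|.
\]
\end{theorem}

Bounds of $\ell^1$ type for electrical flows are studied in the theory of oblivious routing \cite{KeMa}, where they involve the size and the expansion of the graph. Here the constant is absolute. The proof exchanges the ends of two paths, in the spirit of Karlin and McGregor \cite{KM}.

\section{Proofs}\label{sec:proofs}

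\subsection{Proof of the network inequality}\label{sec:pnet}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Since $\sum_i\rho_i=0$, we have $R:=\frac12\sum_i|\rho_i|=\sum_i\rho_i^-$.

\emph{Step 1: elimination of the row potentials.} Put $c_i=\sum_jc_{ij}$. Solving $\rho_i=c_i\alpha_i-\sum_kc_{ik}\beta_k$ for $\alpha_i$ gives
\begin{equation}\label{eq:elim}
J_{ij}=\frac{c_{ij}}{c_i}\rho_i+\sum_k\frac{c_{ij}c_{ik}}{c_i}(\beta_k-\beta_j).
\end{equation}
A \emph{wire} is a pair $e=(i,\{j,k\})$ with $j\ne k$. Its \emph{ends} are $j$ and $k$, and its \emph{levels} are $\beta_j$ and $\beta_k$. We set
\[
w_e=c_{ij}c_{ik}/c_i,\qquad\ell_e=|\beta_j-\beta_k|,
\]
and call $\ell_e$ the \emph{length} and $w_e\ell_e$ the \emph{load} of $e$. For $\theta\in[-1,1]$, say that $e$ is \emph{$\theta$-cut} if its ends can be labelled so that $h_{ik}\le\theta<h_{ij}$. Let $S_\theta$ be the total load of the $\theta$-cut wires. Multiplying \eqref{eq:elim} by $h_{ij}$ and symmetrising in $(j,k)$, we get
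\[
\sum_i\Big|\sum_jh_{ij}J_{ij}\Big|\le 2R+\sum_{e=(i,\{j,k\})}w_e\ell_e\,|h_{ij}-h_{ik}|=2R+\int_{-1}^1S_\theta\,d\theta .
\]
It is therefore enough to prove $S_\theta\le7R$. We fix $\theta$ from now on.

\emph{Step 2: the load across a level.} Say that a wire \emph{straddles} $\lambda\in\R$ if one of its levels is $<\lambda$ and the other is $\ge\lambda$. Sum \eqref{eq:elim} over all $i$ and over the $j$ with $\beta_j<\lambda$. The left-hand side vanishes and the terms with $\beta_k<\lambda$ cancel. Hence
\begin{equation}\label{eq:level}
\sum_{e\text{ straddles }\lambda}w_e\ell_e=-\sum_i\rho_i\sum_{j:\,\beta_j<\lambda}\frac{c_{ij}}{c_i}\le R .
\end{equation}

\emph{Step 3: exchanging ends.} For an interval $A$, let $S(A)$ be the total load of the $\theta$-cut wires with both levels in $A$. We claim that if two compact intervals $A,A'$ are at distance $d>0$ from each other and $d\ge\min(|A|,|A'|)$, then
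\begin{equation}\label{eq:switch}
S(A)\,S(A')\le R^2.
\end{equation}
Let $e=(i,\{j,k\})$ be counted in $S(A)$ and $e'=(i',\{j',k'\})$ in $S(A')$, labelled so that $h_{ik}\le\theta<h_{ij}$ and $h_{i'k'}\le\theta<h_{i'j'}$.

If $i\le i'$, then $h_{ik'}\le h_{i'k'}\le\theta<h_{ij}$. So $k'<j$, and \eqref{eq:tp} gives $c_{ij}c_{i'k'}\le c_{ik'}c_{i'j}$. In this case we set $\tilde e=(i,\{k,k'\})$ and $\tilde e'=(i',\{j,j'\})$. If $i>i'$, then likewise $k<j'$ and $c_{i'j'}c_{ik}\le c_{i'k}c_{ij'}$, and we set $\tilde e=(i,\{j,j'\})$ and $\tilde e'=(i',\{k,k'\})$. In both cases
\[
w_ew_{e'}\le w_{\tilde e}w_{\tilde e'} .
\]

Each new wire has one level in $A$ and one in $A'$, so its length is at least $d\ge\min(\ell_e,\ell_{e'})$. The new wire using the end of $e$ whose level is farther from $A'$ has length at least $\ell_e$. Similarly one of the new wires has length at least $\ell_{e'}$. Thus the longer of them has length at least $\max(\ell_e,\ell_{e'})$, and
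\[
\ell_e\ell_{e'}\le\ell_{\tilde e}\ell_{\tilde e'}.
\]

The map $(e,e')\mapsto(\tilde e,\tilde e')$ is injective. Indeed, the ordered pair $(\tilde e,\tilde e')$ displays $i$ and $i'$, its two ends with level in $A$ are those of $e$, and the other two are those of $e'$. Finally, all new wires straddle any fixed $\lambda$ strictly between $A$ and $A'$. Summing over $(e,e')$ and using \eqref{eq:level} proves \eqref{eq:switch}.

\emph{Step 4: four intervals.} Put $\lambda_0=\min_j\beta_j$. As long as $S([\lambda_{p-1},\infty))>R$, let $\lambda_p$ be the smallest $\lambda$ with $S([\lambda_{p-1},\lambda])>R$, and put $A_p=[\lambda_{p-1},\lambda_p]$. As there are finitely many wires and those of length zero carry no load,
\[
|A_p|>0,\qquad S(A_p)>R,\qquad S([\lambda_{p-1},\lambda_p))\le R.
\]
Suppose that four intervals are produced. If $|A_2|\ge|A_3|$, the pair $A_1,A_3$ contradicts \eqref{eq:switch}. Otherwise the pair $A_2,A_4$ does. The construction therefore stops at some $\lambda_p$ with $p\le3$.

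A $\theta$-cut wire either straddles one of $\lambda_1,\dots,\lambda_p$, or has both levels in one of the $p+1$ intervals $[\lambda_0,\lambda_1),\dots,[\lambda_p,\infty)$. Each of these $2p+1$ classes carries a load of at most $R$. Hence $S_\theta\le7R$.
\end{proof}

\subsection{Proofs of the stability theorems}\label{sec:pstab}

Let $\gamma$ be a reference measure. We first recall the verification argument for Bass martingales, cf.\ \cite[Theorem 1.10]{BBHK}. The law of the variable $A$ below is called the Bass measure.

\begin{lemma}\label{lem:verif}
Let $A\in L^2$ be a nondecreasing function of $U$. Let $T\colon\R\to\R$ be nondecreasing and nonconstant, with $Y=T(A+Z)\in L^2$. Let $\mu$ and $\nu$ be the laws of $X=\E[Y|U]$ and $Y$. Then $Y$ is the terminal value of $(\mu,\nu)$.
\end{lemma}

\begin{proof}
Since $\varphi>0$, $X$ is a strictly increasing function of $A$. So $X=F_\mu^{-1}(U)$ and, given $X$, the variable $Y$ is a nondecreasing function of $Z$. For $\tilde\pi\in\Pi_M(\mu,\nu)$ put $\tilde Y=F^{-1}_{\tilde\pi_X}(F_\gamma(Z))$. As $\E[\tilde Y|U]=X$, the cost of $\tilde\pi$ is
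\[
\E|\tilde Y-Z|^2=\E[Y^2]+\E[Z^2]+2\E[XA]-2\E[\tilde Y(A+Z)].
\]
Among variables with law $\nu$, the last expectation is maximised by $Y$, which is comonotone with $A+Z$. So the law of $(X,Y)$ is the minimiser.
\end{proof}

For $n\ge2$, let $\mathcal S_n$ be the convex set of pairs $(x,y)$ of strictly increasing vectors in $\R^n$ such that
\[
\sum_{i}x_i=\sum_iy_i\qquad\text{and}\qquad\sum_{i>k}x_i<\sum_{i>k}y_i\quad(0<k<n).
\]
We identify $(x,y)$ with the pair $\mu=\frac1n\sum_i\delta_{x_i}$, $\nu=\frac1n\sum_i\delta_{y_i}$, and write $g_j=y_{j+1}-y_j$ for $1\le j<n$. The functional in the next proof is a finite-dimensional form of the Bass functional of \cite{BST}, whose second-order behaviour is studied in \cite{BPS}.

\begin{lemma}\label{lem:discrete}
There is a $C^1$ map $(x,y)\mapsto(a,b)$ from $\mathcal S_n$ to $\R^n\times\R^{n-1}$ such that $a$ and $b$ are strictly increasing and $p_{ij}:=\PP(a_i+Z>b_j)$ satisfies
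\begin{equation}\label{eq:system}
y_1+\sum_{j}g_jp_{ij}=x_i\quad(1\le i\le n),\qquad\sum_ip_{ij}=n-j\quad(1\le j<n).
\end{equation}
The terminal value of $(\mu,\nu)$ is $T(a_I+Z)$, where $I=\lceil nU\rceil$ and $T(w)=y_1+\sum_jg_j\mathbf 1_{\{w>b_j\}}$.
\end{lemma}

\begin{proof}
The function $\psi(s)=\E[(s+Z)^+]$ is $C^2$, with $\psi''(s)=\varphi(-s)$ and $\psi(s)\ge s^+$. The equations \eqref{eq:system} say that $(a,b)$ is a critical point of
\[
G(a,b)=\sum_{i,j}g_j\psi(a_i-b_j)-\sum_i(x_i-y_1)a_i+\sum_j(n-j)g_jb_j .
\]
Since $\sum_j(n-j)g_j=\sum_i(y_i-y_1)=\sum_i(x_i-y_1)$, the value of $G$ is unchanged when a constant is added to all coordinates.

To prove coercivity, let the smallest coordinate be $0$ and the largest be $D$. With $E_\lambda=\{i:a_i>\lambda\}$ and $K_\lambda=\{j:b_j>\lambda\}$, the inequality $\psi(s)\ge s^+$ gives
\[
G(a,b)\ge\int_0^D\Gamma(E_\lambda,K_\lambda)\,d\lambda,\qquad
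\Gamma(E,K):=|E|\sum_{j\notin K}g_j+\sum_{j\in K}(n-j)g_j-\sum_{i\in E}(x_i-y_1).
\]
For $0<\lambda<D$ the two sets are neither both empty nor both full, and $\Gamma$ is positive on all such pairs:
\begin{itemize}
\item If $0<|E|<n$, the first two terms add up to at least $\sum_j\min(|E|,n-j)g_j=\sum_{i>n-|E|}(y_i-y_1)$. This exceeds the last sum by the definition of $\mathcal S_n$.
\item If $E$ is empty, then $\Gamma=\sum_{j\in K}(n-j)g_j>0$.
\item If $E$ is full, then $\Gamma=\sum_{j\notin K}jg_j>0$.
\end{itemize}
So $G$ is bounded below by a positive multiple of $D$ and has a global minimiser in $\{a_1=0\}$. Its Hessian is the form $\sum_{i,j}g_j\varphi(b_j-a_i)(\alpha_i-\beta_j)^2$, which is positive definite on $\{\alpha_1=0\}$. This minimiser is therefore unique, and it is $C^1$ in $(x,y)$ by the implicit function theorem.

The two families of equations in \eqref{eq:system} force $a$ and $b$, respectively, to be strictly increasing. They also say that $T(a_I+Z)$ has conditional mean $x_I$ and law $\nu$. Lemma~\ref{lem:verif} completes the proof.
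\end{proof}

Now take two pairs $(x,y),(x',y')\in\mathcal S_n$, corresponding to $(\mu,\nu)$ and $(\mu',\nu')$, and join them by a segment parametrised by $s\in[0,1]$. All the quantities of Lemma~\ref{lem:discrete} become functions of $s$, and a dot denotes $d/ds$. Note that
\[
\sum_i|\dot x_i|=n\,\W_1(\mu,\mu'),\qquad\sum_j|\dot y_j|=n\,\W_1(\nu,\nu').
\]
With $b_0=-\infty$ and $b_n=+\infty$, the $n\times n$ matrix $P_{ij}=\PP(b_{j-1}<a_i+Z\le b_j)$ is doubly stochastic by \eqref{eq:system}. For $1\le j<n$ put
\[
c_{ij}=g_j\varphi(b_j-a_i),\qquad J_{ij}=g_j\dot p_{ij}=c_{ij}(\dot a_i-\dot b_j).
\]

\begin{lemma}\label{lem:path}
Let $V_1,\dots,V_n$ be $C^1$ functions of $s$. Suppose that for each $s$ there is a matrix $h$ as in Theorem~\ref{thm:net} such that
\begin{equation}\label{eq:dV}
\Big|\dot V_i-\sum_{j<n}h_{ij}J_{ij}\Big|\le\sum_{j\le n}P_{ij}|\dot y_j|\qquad\text{for all }i.
\end{equation}
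Then $\frac1n\sum_i|V_i(1)-V_i(0)|\le8\,\W_1(\mu,\mu')+9\,\W_1(\nu,\nu')$.
\end{lemma}

\begin{proof}
The matrix $c$ satisfies \eqref{eq:tp} by \eqref{eq:mlr}. The first equation in \eqref{eq:system} can be written $x_i=\sum_jP_{ij}y_j$. Differentiating \eqref{eq:system} thus gives
\[
\sum_iJ_{ij}=0,\qquad\rho_i:=\sum_jJ_{ij}=\dot x_i-\sum_jP_{ij}\dot y_j .
\]
As $P$ is doubly stochastic, $\sum_i|\rho_i|\le\sum_i|\dot x_i|+\sum_j|\dot y_j|$. Theorem~\ref{thm:net} and \eqref{eq:dV} yield $\sum_i|\dot V_i|\le8\sum_i|\dot x_i|+9\sum_j|\dot y_j|$. It remains to integrate over $s$.
\end{proof}

We next prepare the Gaussian case. Let $\varphi_t$ be the centred normal density with variance $t$. For a pair in $\mathcal S_n$ we have $M_t=T_t(a_I+B_t)$, where $T_t(w)=\E[T(w+B_{1-t})]$ is nondecreasing with values in $[y_1,y_n]$. For $\bt\in[0,1)^m$, a Lipschitz function $\Phi\in C^1(\R^m)$ and $v,w\in\R$, define
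\[
h^\Phi(v,w)=\sum_{l=1}^m\E\left[\partial_l\Phi\big(T_{t_1}(v+B_{t_1}),\dots,T_{t_m}(v+B_{t_m})\big)\,\frac{\varphi_{1-t_l}(w-v-B_{t_l})}{\varphi(w-v)}\right].
\]

\begin{lemma}\label{lem:bridge}
If $\Phi$ is directionally convex, then $h^\Phi$ is nondecreasing and
\[
-\|\Phi\|\le\sum_l\partial_l\Phi(y_1,\dots,y_1)\le h^\Phi\le\sum_l\partial_l\Phi(y_n,\dots,y_n)\le\|\Phi\|.
\]
If $\tilde\Phi-\Phi$ is nondecreasing, then $h^{\tilde\Phi}\ge h^\Phi$.
\end{lemma}

\begin{proof}
The ratio in the $l$-th term is a probability density. Under it, $v+B$ follows up to time $t_l$ a Brownian bridge from $(0,v)$ to $(1,w)$, and has independent Brownian increments afterwards. It thus has the law of
\[
t\mapsto(1-t\wedge t_l)\,v+(t\wedge t_l)\,w+\zeta_t,
\]
where the law of the process $\zeta$ does not depend on $(v,w)$. The first assertions follow because $\partial_l\Phi$ and the $T_t$ are nondecreasing. The last one is immediate from the definition.
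\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For any two stretched Brownian motions $M,\tilde M$ built from $(U,B)$, the martingale property gives
\begin{equation}\label{eq:crude}
\E\big[|\Phi_U(M_\bt)-\Phi_U(\tilde M_\bt)|\,\big|\,U\big]\le\E\big[|M_1-\tilde M_1|\,\big|\,U\big].
\end{equation}
Only $\|\Phi_u\|\le1$ is used here. By Lemma~\ref{lem:approx}, we may therefore assume that both pairs belong to $\mathcal S_n$.

Write $U=(I-\vartheta)/n$, where $\vartheta$ is uniform on $(0,1)$ and independent of $I$. Conditioning on $\vartheta$, it suffices to bound $\frac1n\sum_i|V_i(1)-V_i(0)|$, where
\[
V_i=\E\big[\Phi^i\big(T_{t_1}(a_i+B_{t_1}),\dots,T_{t_m}(a_i+B_{t_m})\big)\big],\qquad\Phi^i:=\Phi_{(i-\vartheta)/n}.
\]
By the $L^1$-continuity of the martingales we may take all $t_l<1$. Convolution with a common mollifier preserves admissibility, so we may take $\Phi^i\in C^1$.

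For $t<1$,
\[
\frac d{ds}\,T_t(a_i+B_t)=\sum_{j\le n}\dot y_j\,\PP(b_{j-1}<a_i+B_1\le b_j\,|\,B_t)+\sum_{j<n}g_j(\dot a_i-\dot b_j)\,\varphi_{1-t}(b_j-a_i-B_t).
\]
This is bounded and continuous in $s$, so we can differentiate $V_i$ under the expectation. Since $\|\Phi^i\|\le1$, the first sum contributes at most $\sum_jP_{ij}|\dot y_j|$ in absolute value. The second contributes exactly $\sum_jh_{ij}J_{ij}$, with $h_{ij}=h^{\Phi^i}(a_i,b_j)$. By Lemma~\ref{lem:bridge}, this matrix has entries in $[-1,1]$ and is nondecreasing in both indices. We conclude by Lemma~\ref{lem:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logc}]
The same reductions lead to $V_i=\sum_jP_{ij}\Phi^i(y_j)$ with $\Phi^i\in C^1(\R)$. Summation by parts gives
\[
\dot V_i=\sum_{j\le n}P_{ij}(\Phi^i)'(y_j)\,\dot y_j+\sum_{j<n}h_{ij}J_{ij},\qquad h_{ij}=\frac{\Phi^i(y_{j+1})-\Phi^i(y_j)}{g_j}.
\]
By admissibility, $h$ has entries in $[-1,1]$ and is nondecreasing in both indices, so Lemma~\ref{lem:path} applies. The last assertion follows from the next proof, which uses only the case $m=1$, $t_1=1$ of \eqref{eq:full}.
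\end{proof}

\subsection{Proof of the sharp rates}\label{sec:prates}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:rates}]
Write $Y=M_1$ and $Y'=M_1'$. Let $\bar Y,\bar Y'$ be their projections onto a compact interval $A$. Given $U$, the variables $Y$ and $Y'$ are comonotone. Apply Lemma~\ref{lem:rio} conditionally on $U$, and then \eqref{eq:full} to the functions $|\cdot-z|$. This gives
\begin{equation}\label{eq:trunc}
\E|\bar Y-\bar Y'|^2\le2\int_A\E\Big|\E\big[|Y-z|-|Y'-z|\,\big|\,U\big]\Big|\,dz\le18\,|A|\,\Delta .
\end{equation}
The first inequality in (a) follows. The second follows from Jensen's inequality for $r\le2$, and from $|Y-Y'|\le L$ for $r\ge2$.

For (b) we may assume $\Delta>0$. Take $A=[-K,K]$ with $K^{q-1}=m_q/\Delta$. By \eqref{eq:trunc},
\[
\E|\bar Y-\bar Y'|^r\le18(2K)^{r-1}\Delta=9\cdot2^rK^{r-1}\Delta.
\]
Moreover $\E|Y-\bar Y|^r\le m_qK^{r-q}=K^{r-1}\Delta$, and likewise for $Y'$. Minkowski's inequality and $2\cdot9^{1/r}+2\le8$ give $\E|Y-Y'|^r\le8^rK^{r-1}\Delta$, which is the claim.
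\end{proof}

The assertions of optimality are proved by the following examples.

\begin{example}[Part (a), $r\le2$]\label{ex:straddle}
Let $\mu=\nu=\nu'$ be uniform on $[0,1]$, so that $M_t=U$ for all $t$. For $\kappa>1$ put $G=F_\gamma^{-1}(U)$ and
\[
M'_1=F_\gamma\Big(\frac{\sqrt{\kappa^2-1}\,G+B_1}\kappa\Big),\qquad M_0'=\E[M_1'|U]=F_\gamma\Big(\sqrt{\tfrac{\kappa^2-1}{\kappa^2+1}}\;G\Big).
\]
By Lemma~\ref{lem:verif}, this is the stretched Brownian motion from the law $\mu'$ of $M_0'$ to $\nu'$. As $\kappa\to\infty$ we have $\W_\infty(\mu,\mu')=O(\kappa^{-2})$, while $\kappa(M_1'-M_0')\to\varphi(G)B_1$ almost surely. By Fatou's lemma, $\E|M_1'-M_0'|\ge c/\kappa$ for some $c>0$ and all large $\kappa$. Since $\E|M_1-M_0|=0$ and $(x,y)\mapsto|y-x|$ is Lipschitz, $\AW_r(\pi,\pi')$ is at least of order $1/\kappa$.
\end{example}

\begin{example}[Part (a), $r\ge2$]
Let $\nu=\nu'=\frac12(\delta_0+\delta_1)$, $\mu=\delta_{1/2}$ and $\mu'=\frac12(\delta_{1/2-\eta}+\delta_{1/2+\eta})$ with $0<\eta<1/2$. The kernels are Bernoulli laws with mean $x$, so $\W_r^r(\pi_x,\pi'_{x'})=|x-x'|$. Hence $\AW_r^r(\pi,\pi')\ge\eta=\W_\infty(\mu,\mu')$.
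\end{example}

\begin{example}[Part (b)]
Let $\mu=\mu'=\nu=\delta_0$ and $\nu'=(1-\eta)\delta_0+\frac\eta2(\delta_{-K}+\delta_K)$. Then $\Delta=\eta K$, we can take $m_q=\eta K^q$, and $\E|M_1-M'_1|^r=\eta K^r=m_q^{(r-1)/(q-1)}\Delta^{(q-r)/(q-1)}$.
\end{example}

\subsection{Proof of the stability of the Bass model}\label{sec:pmulti}

We replace one period at a time. For this we need that directional convexity survives integration over the future, and that the past depends monotonically on the present.

Fix a pair in $\mathcal S_n$. The map $T_0$ is an increasing diffeomorphism from $\R$ onto $(y_1,y_n)$. We start the stretched Brownian motion from an arbitrary point $\xi\in\R$ by setting
\[
X^\xi_t=T_t\big(T_0^{-1}(\xi)+B_t\big)\quad\text{if }\xi\in(y_1,y_n),\qquad X_t^\xi=\xi\quad\text{otherwise}.
\]
Then $M=X^{M_0}$. Moreover $X^\xi_t$ is nondecreasing in $\xi$ with mean $\xi$, so that
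\begin{equation}\label{eq:flow}
\E|X_t^\xi-X_t^{\xi'}|=|\xi-\xi'|.
\end{equation}

\begin{lemma}\label{lem:mono}
Let $\bt\in[0,1]^m$.
\begin{enumerate}[(a)]
\item If $\Phi$ is Lipschitz and directionally convex on $\R^d\times\R^m$, then $\Psi(z,\xi)=\E[\Phi(z,X^\xi_\bt)]$ is directionally convex on $\R^d\times\R$, and $\|\Psi\|\le\|\Phi\|$.
\item The law of $M_\bt$ given $M_1=y_j$ is stochastically nondecreasing in $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound on $\|\Psi\|$ follows from \eqref{eq:flow}. Directional convexity passes to pointwise limits, so we may assume $\Phi\in C^1$ and $\bt\in[0,1)^m$. The derivatives of $\Psi$ in $z$ are nondecreasing in $(z,\xi)$. It remains to prove convexity in $\xi$ for fixed $z$.

Let $h=h^{\Phi(z,\cdot)}$. Since $T_t'(w)=\sum_jg_j\varphi_{1-t}(b_j-w)$, for $\xi=T_0(v)$ we have
\[
\partial_\xi\Psi(z,\xi)=\frac{\sum_jg_j\varphi(b_j-v)\,h(v,b_j)}{\sum_jg_j\varphi(b_j-v)}.
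\]
By \eqref{eq:mlr}, the normalised weights increase with $v$ in the likelihood ratio order, hence stochastically. As $h$ is nondecreasing, $\Psi(z,\cdot)$ is convex on $(y_1,y_n)$. Outside this interval it equals the convex function $\xi\mapsto\Phi(z,\xi,\dots,\xi)$. It is continuous, and the bounds in Lemma~\ref{lem:bridge} show that its slope does not decrease at $y_1$ or at $y_n$.

(b) Let $W=a_I+B$. The event $\{M_1=y_j\}$ is $\{b_{j-1}<W_1\le b_j\}$. Given $W_1=w$, the index $I$ has weights proportional to $\varphi(w-a_i)$, which increase stochastically with $w$ by \eqref{eq:mlr}. Finally, $W_t$ is the sum of $(1-t)a_I+tW_1$ and of a Brownian bridge independent of $(I,W_1)$, and $M_t=T_t(W_t)$ is nondecreasing in $W_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Put $\delta_k=\W_1(\mu_k,\mu_k')$. We may assume that $\|\Phi\|\le1$ and, adding dummy variables, that $0,1,\dots,N$ are among the dates. Let $\mathbf M_k$ be the vector of the $M_{t_l}$ with $t_l\le k$. Let $\bt^k$ be the vector of the numbers $t_l-(k-1)$ with $t_l\in(k-1,k]$. Call a sequence of marginals \emph{regular} if all its consecutive pairs belong to one set $\mathcal S_n$.

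\emph{Step 1: telescoping.} Suppose that $(\mu_k')$ is regular, and let $X^{k,\xi}$ be the processes defined above for the pair $(\mu'_{k-1},\mu'_k)$. Set $v_N=\Phi$ and
\[
v_{k-1}(z)=\E\big[v_k\big(z,X^{k,\xi(z)}_{\bt^k}\big)\big],
\]
where $\xi(z)$ is the coordinate of $z$ for the date $k-1$. By Lemma~\ref{lem:mono}(a), each $v_k$ is directionally convex with $\|v_k\|\le1$. We have $\E[\Phi(M'_\bt)]=\int v_0\,d\mu_0'$, and therefore
\[
\E[\Phi(M_\bt)]-\E[\Phi(M'_\bt)]=\int v_0\,d(\mu_0-\mu_0')+\sum_{k=1}^N\E\big[v_k(\mathbf M_k)-v_{k-1}(\mathbf M_{k-1})\big].
\]
Let $S^k$ and $\tilde S^k$ be the stretched Brownian motions \eqref{eq:sbm} of the pairs $(\mu_{k-1},\mu_k)$ and $(\mu'_{k-1},\mu'_k)$. Define
\[
\Phi^k_u(\omega)=\E\big[v_k(\mathbf M_{k-1},\omega)\,\big|\,M_{k-1}=F^{-1}_{\mu_{k-1}}(u)\big].
\]
These functions are directionally convex with $\|\Phi^k_u\|\le1$. By the construction of $M$ and of $v_{k-1}$,
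\[
\E[v_k(\mathbf M_k)]=\E\big[\Phi^k_U(S^k_{\bt^k})\big],\qquad\E[v_{k-1}(\mathbf M_{k-1})]=\E\big[\Phi^k_U\big(X^{k,S^k_0}_{\bt^k}\big)\big].
\]
Replacing the starting point $S_0^k$ by $\tilde S^k_0$ in the last expression turns the process into $\tilde S^k$. By \eqref{eq:flow}, this costs at most $\delta_{k-1}$. Thus
\begin{equation}\label{eq:tele}
\big|\E[\Phi(M_\bt)]-\E[\Phi(M'_\bt)]\big|\le\delta_0+\sum_{k=1}^N\Big(\delta_{k-1}+\Big|\E\big[\Phi^k_U(S^k_{\bt^k})-\Phi^k_U(\tilde S^k_{\bt^k})\big]\Big|\Big).
\end{equation}

\emph{Step 2: reduction to regular marginals.} Apply \eqref{eq:tele} with $(\mu_k')$ replaced by the regular approximations of $(\mu_k)$ from Lemma~\ref{lem:approx}. By that lemma and \eqref{eq:crude}, the right-hand side tends to zero. So the price of $\Phi$ in any Bass model is the limit of its prices in these approximations, and we may assume that both sequences are regular.

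\emph{Step 3: admissibility.} By Lemma~\ref{lem:mono}(b), the Markov property at integer dates and induction, the law of $\mathbf M_{k-1}$ given $M_{k-1}$ is stochastically nondecreasing in $M_{k-1}$. For $\omega\le\omega'$, the bounded function $v_k(\cdot,\omega')-v_k(\cdot,\omega)$ is nondecreasing. Hence $\Phi^k_u(\omega')-\Phi^k_u(\omega)$ is nondecreasing in $u$, and the family $(\Phi_u^k)_u$ is admissible.

By Theorem~\ref{thm:full}, the right-hand side of \eqref{eq:tele} is at most $\delta_0+9\sum_{k=1}^N(\delta_{k-1}+\delta_k)\le18\sum_{k=0}^N\delta_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $\kappa_{ll'}=\sup_{[0,L]^m}|\partial_l\partial_{l'}\Phi|$ and $\Psi(\omega)=\frac12\sum_{l,l'}\kappa_{ll'}(\omega_l-\frac L2)(\omega_{l'}-\frac L2)$. On $[0,L]^m$, both $\Psi$ and $\Phi+\Psi$ are directionally convex, and the Lipschitz constants of $\Psi$ add up to at most $\frac L2\sum_{l,l'}\kappa_{ll'}$.

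A directionally convex function $\Theta$ on the cube with Lipschitz constants $L_l$ extends to $\R^m$ as $\Theta(\bar\omega)+\sum_lL_l\dist(\omega_l,[0,L])$, where $\bar\omega$ is the projection of $\omega$ onto the cube. The extension is supermodular, convex in each variable, and has the same Lipschitz constants. Apply Theorem~\ref{thm:multi} to the extensions of $\Phi+\Psi$ and of $\Psi$.
\end{proof}

\appendix
\section{Appendix}\label{sec:app}

\subsection{Approximation by finitely supported marginals}

\begin{lemma}\label{lem:approx}
Let $\gamma$ be a reference measure and let $\mu_0\le_c\dots\le_c\mu_N$ belong to $\mathcal P^2(\R)$. There are laws $\mu_k^n\to\mu_k$ in $\W_2$ such that $(\mu^n_{k-1},\mu^n_k)\in\mathcal S_n$, and the terminal value of $(\mu^n_{k-1},\mu^n_k)$ converges in $L^2$ to that of $(\mu_{k-1},\mu_k)$.
\end{lemma}

\begin{proof}
Let $\mu_k^n$ be uniform on the strictly increasing points
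\[
n\int_{(i-1)/n}^{i/n}F^{-1}_{\mu_k}(u)\,du+\frac{k+1}{n^2}\Big(i-\frac{n+1}2\Big),\qquad1\le i\le n.
\]
Its quantile function converges in $L^2(0,1)$ to that of $\mu_k$. By the convex order, $\int_u^1F^{-1}_{\mu_k}$ is nondecreasing in $k$, and constant in $k$ for $u=0$. Since $\sum_{i>p}(i-\frac{n+1}2)=p(n-p)/2$, consecutive pairs belong to $\mathcal S_n$.

Fix $k$. Write $\mu^n,\mu$ for the first marginals, $\pi^n,\pi$ for the minimisers and $Y^n,Y$ for the terminal values. Let $H=L^2(\gamma)$ and $Q(x)=F^{-1}_{\pi_x}\circ F_\gamma\in H$, and define $Q^n$ similarly. Then $\|Q^n(x')-Q(x)\|_H=\W_2(\pi^n_{x'},\pi_x)$.

Given $\varepsilon>0$, choose a Lipschitz map $G\colon\R\to H$ with $\|Q-G\|_{L^2(\mu;H)}\le\varepsilon$. The triangle inequality under the couplings in the definition of $\AW_2$ gives
\[
\|Q^n-G\|_{L^2(\mu^n;H)}\le\varepsilon+(1+\Lip G)\,\AW_2(\pi^n,\pi).
\]
The triangle inequality under the quantile coupling then gives
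\[
\|Y^n-Y\|_{L^2}\le2\varepsilon+(1+\Lip G)\,\AW_2(\pi^n,\pi)+(\Lip G)\,\W_2(\mu^n,\mu).
\]
We conclude by Proposition~\ref{prop:qual}.
\end{proof}

\subsection{A local form of Rio's inequality}

Rio \cite{Ri} bounded $\W_2^2$ on the line by a multiple of the Zolotarev distance of order two. We need the following variant, in which the means may differ.

\begin{lemma}\label{lem:rio}
Let $\eta,\eta'\in\mathcal P^1(\R)$, $V$ be uniform on $(0,1)$, $Y=F_\eta^{-1}(V)$ and $Y'=F_{\eta'}^{-1}(V)$. Let $\bar Y,\bar Y'$ be the projections of $Y,Y'$ onto a compact interval $A$. Then
\[
\E|\bar Y-\bar Y'|^2\le2\int_A\big|\,\E|Y-z|-\E|Y'-z|\,\big|\,dz.
\]
\end{lemma}

\begin{proof}
The function $D(z)=\frac12(\E|Y-z|-\E|Y'-z|)$ is Lipschitz, with $D'=F_\eta-F_{\eta'}$ almost everywhere. Let $O_+$ be the union of the open intervals $(\bar Y,\bar Y')$ over the values of $V$ for which $\bar Y<\bar Y'$. Define $O_-$ symmetrically. We have $F_\eta>F_{\eta'}$ on $O_+$ and $F_\eta<F_{\eta'}$ on $O_-$, so these open subsets of $A$ are disjoint.

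The function $\chi=\dist(\cdot,\R\setminus O_+)-\dist(\cdot,\R\setminus O_-)$ is therefore $1$-Lipschitz and vanishes outside $A$. Between $\bar Y$ and $\bar Y'$ it has the sign of $\bar Y'-\bar Y$, and its absolute value is at least the distance to $\{\bar Y,\bar Y'\}$. Hence
\[
\tfrac14\E|\bar Y-\bar Y'|^2\le\E\int_{\bar Y}^{\bar Y'}\chi=\E\int_Y^{Y'}\chi=\int_\R\chi\,(F_\eta-F_{\eta'})=-\int_A\chi'D\le\int_A|D|.\qedhere
\]
\end{proof}

\end{document}
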